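\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{geometry}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname*{arg\,min}}

\begin{document}
\title{Optimal Variance Reduction for Decentralized $\ell_1$-Regularized Learning over Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a time-varying network whose nodes minimize the average of $N$ convex $L$-smooth losses plus an $\ell_1$ regularizer. Let $R$ bound the $\ell_1$ norm of a solution, let $\varepsilon$ be the accuracy, and put $\kappa=LR^2/\varepsilon$. Accelerated variance reduction uses about $N+\sqrt{N\kappa}$ stochastic gradients, and recent full-gradient methods use about $N\kappa^{1/3}$. We prove that the true complexity is $N+N^{2/3}\kappa^{1/3}$, up to one logarithmic factor that does not involve the dimension. The upper bound is attained by a decentralized algorithm, DVSVRG, which also improves on the communication bound of accelerated methods when $\kappa\gg N$. The lower bound holds for all randomized algorithms. The main tool is that the classical volumetric cutting-plane method, started from a slightly enlarged simplex, admits only $O(R/\rho)$ cuts of depth $\rho$ in any dimension. For a single smooth convex function on the $\ell_1$ ball, this gives a deterministic polynomial-time method with error $O(LR^2/T^3)$ after $T$ gradients, so the logarithmic factors in the known bounds are unnecessary.
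\end{abstract}

\section{Introduction}
\label{sec:introduction}

In decentralized learning the training data stay at the nodes of a network, and each node talks only to its current neighbors. A standard task is to minimize a smooth convex loss plus an $\ell_1$ penalty, as in the Lasso or sparse logistic regression. The costs that matter are the number of sample gradients and the number of communication rounds.

Variance reduction \cite{svrg,proxsvrg} is the main technique for lowering the first cost. Li, Xu, Wang, Wang and Lui \cite{dpsvrg} combine it with multi-consensus over time-varying networks. For general convex losses with a non-smooth regularizer, they state an $O(1/T)$ rate in the number $T$ of stochastic iterations of their algorithm DPSVRG. Acceleration \cite{catalyst,frostig,katyusha} gives $\tilde O(N+\sqrt{N\kappa})$ sample gradients. Here $N$ is the number of samples, $\kappa=LR^2/\varepsilon$, $R$ bounds the norm of a solution, and $\tilde O$ hides logarithms. This bound is optimal when the norm is Euclidean \cite{ws}.

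Decentralized methods have been designed to reach this Euclidean benchmark. On a time-varying network with mixing time $\tau$, accelerated methods use about $\tau\sqrt\kappa$ rounds; see \cite{accgt}, and \cite{adom} for the strongly convex case. Accelerated variance-reduced methods for strongly convex problems are known for static \cite{adfs} and time-varying \cite{metelev} networks.

An $\ell_1$ penalty, however, controls the $\ell_1$ norm of the solution. Guzm\'an \cite{guzman} asked whether such information helps when smoothness is Euclidean, since the lower bound on the $\ell_1$ ball decays like $T^{-3}$ \cite{gn}. The answer turned out to be yes. Ouyang \cite{ouyang} treated quadratics, and Bullins et al.\ \cite{bullins} treated Lipschitz functions. Mart\'inez-Rubio et al.\ \cite{mr} and Loginov et al.\ \cite{loginov} obtained the rate $\tilde O(LR^2/T^3)$ for smooth convex functions. These methods use full gradients, so on a finite sum they cost $\tilde O(N\kappa^{1/3})$. This is worse than accelerated variance reduction unless $\kappa\ge N^3$.

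This paper settles the question behind \cite{dpsvrg}: \emph{how many stochastic gradients does decentralized $\ell_1$-regularized learning with a general convex loss need?} We propose the Decentralized Volumetric Stochastic Variance Reduced Gradient (DVSVRG) algorithm and prove that it uses
\[
O\big((N+N^{2/3}\kappa^{1/3})\log 2\kappa\big)
\]
sample gradients, shared among the nodes in proportion to their data. Its error therefore decays like $T^{-3}$, up to logarithms. We also prove that every randomized algorithm needs $\Omega(N+N^{2/3}\kappa^{1/3})$ sample gradients. Table~\ref{table:compare} compares the bounds. On one machine the gain carries over to arithmetic operations when $N\ll\kappa\ll N^3$.

\begin{table}[t]
\caption{Complexity for $\|x^*\|_1\le R$ and $\kappa\ge N$, without logarithmic factors. The first two rows are centralized methods run with multi-consensus.}
\label{table:compare}
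\begin{center}
\begin{tabular}{|l||c||c|}
\hline
\textbf{Method} & \textbf{Sample gradients} & \textbf{Rounds}\\ \hline
Mini-batch Katyusha \cite{katyusha} & $N^{1/2}\kappa^{1/2}$ & $\tau\kappa^{1/2}$\\ \hline
Full gradients \cite{mr,loginov} & $N\kappa^{1/3}$ & $\tau\kappa^{1/3}$\\ \hline
DVSVRG (Theorem~\ref{thm:main}, $B=N$) & $N^{2/3}\kappa^{1/3}$ & $\tau N^{1/6}\kappa^{1/3}$\\ \hline
Lower bounds (Theorem~\ref{thm:lower}) & $N^{2/3}\kappa^{1/3}$ & $\tau\kappa^{1/3}$\\ \hline
\end{tabular}
\end{center}
\end{table}

The new geometric ingredient is Lemma~\ref{lemma:cuts}. The methods of \cite{mr,loginov} rely on slowly moving centers, such as Steiner points, whose efficient implementation is randomized. We show that Vaidya's volumetric method \cite{vaidya}, started from an enlarged simplex, can replace them with no dependence on the dimension. Already for $N=1$ this gives a deterministic polynomial-time method without logarithmic factors. Whether those factors are necessary was left open in \cite{loginov}.

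The other ingredients have clear sources. Each outer iteration either decreases the objective or produces a deep cut, as in \cite{mr,loginov}. Solving proximal subproblems by variance reduction comes from \cite{catalyst,frostig}, and our solver is a restarted form of mini-batch Katyusha \cite{katyusha}. Viewing the network as an inexact centralized method follows \cite{dpsvrg}. The lower bounds adapt the chain with flat regions of \cite{ws} to hidden coordinates.

Section~\ref{sec:model} gives the model and Section~\ref{sec:algorithm} describes DVSVRG. Section~\ref{sec:analysis} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} says what remains open.

\section{Mathematical Model}
\label{sec:model}
This section fixes the network, the objective and the cost measures. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

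\subsection{Network Model}
\textbf{Time-varying graph.} There are $m$ nodes. In round $t$ they exchange messages along the edges of an undirected graph $\mathcal G^t$. This graph carries a non-negative matrix $W^t$ whose off-diagonal entries vanish outside the edges.

\begin{assumption}
\label{ass:network}
Each $W^t$ is doubly stochastic. There is an integer $\tau\ge1$ such that, for all $t$,
\[
\Big\|W^{t+\tau-1}\cdots W^{t}-\tfrac1m\mathbf 1\mathbf 1^{\mathsf T}\Big\|\le\tfrac12 .
\]
\end{assumption}

No single graph has to be connected. For the $b$-connected sequences of \cite{dpsvrg}, with positive diagonals and non-zero weights at least $\eta$, one can take $\tau=O(bm^2/\eta)$ \cite{noot}.

\subsection{Decentralized Optimization Model}
Node $i$ stores a set $\mathcal D_i$ of $n_i$ samples, and $N=\sum_i n_i$. The nodes solve
\begin{equation}
\label{P1}
\min_{x\in\R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1N\sum_{i=1}^m\sum_{l\in\mathcal D_i}f^l(x). \tag{P1}
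\end{equation}
Let $\X=\{x:\|x\|_1\le R\}$.

\begin{assumption}
\label{ass:f}
Each $f^l:\R^d\to\R$ is convex, and its gradient is $L$-Lipschitz in the Euclidean norm.
\end{assumption}

\begin{assumption}
\label{ass:h}
The function $h$ is proper, closed and convex, and $\dom h\subseteq\X$. Every node can evaluate $h$ and its proximal operator.
\end{assumption}

\textbf{Example.} Take logistic or squared losses and the penalty $\lambda\|x\|_1$ with $\lambda>0$. The losses are non-negative, so every solution has $\|x^*\|_1\le R:=f(0)/\lambda$. We may therefore let $h$ be $\lambda\|\cdot\|_1$ plus the indicator of $\X$. Its proximal operator is soft-thresholding followed by projection onto $\X$, and takes $O(d)$ operations.

\textbf{Costs.} A \emph{query} returns $f^l(x)$ and $\nabla f^l(x)$ for one sample $l$ and one point $x$. Let $x^*$ be a minimizer and $F^*=F(x^*)$. An \emph{$\varepsilon$-solution} is a point $x$ with $F(x)-F^*\le\varepsilon$. We assume $\kappa=LR^2/\varepsilon\ge1$. Let $G$ bound all $\|\nabla f^l\|$ on $\X$; it will appear only inside a logarithm. The nodes know $m,N,\tau,L,R$ and $G$. In the algorithm we subtract $f^l(0)$ from each loss, so that $|f^l|\le GR$ on $\X$.

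\section{DVSVRG Algorithm}
\label{sec:algorithm}
DVSVRG has three components: an averaging routine, a variance-reduced proximal step, and a rule that chooses where to take that step.

\subsection{Decentralized Model Fusion}
The nodes make discrete decisions, so they must agree exactly. We first run multi-consensus, that is, repeated multiplication by the matrices $W^t$. Then each node repeatedly keeps the lexicographically largest vector held by itself or a neighbor.

\begin{lemma}
\label{lemma:avg}
Suppose node $i$ holds $v_i$, and a bound $A\ge\sum_i\|v_i\|$ is known. For any $\delta>0$, within $O(\tau\log(2m+A/\delta))$ rounds all nodes obtain the same vector $\Avg_\delta(v_i)$, at distance at most $\delta$ from $\frac1m\sum_iv_i$. Each message is one vector.
\end{lemma}

\subsection{Variance Reduction for Proximal Steps}
The outer loop uses the objective only through the following kind of step.

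\begin{definition}
An \emph{$(M,\delta)$-step} at $y\in\X$ is a triple $(x,g,\varphi)$ such that $x\in\dom h$, $|\varphi-F(x)|\le\delta$, and
\begin{equation}
\label{eq:step}
F(x')\ge F(x)+\langle g,x'-y\rangle+\frac{\|g\|^2}{2M}-\delta\qquad\text{for all }x'\in\dom h .
\end{equation}
\end{definition}

An exact proximal gradient step from $y$ to $x$, with step size $1/L$ and $g=L(y-x)$, is an $(L,0)$-step \cite[Lemma 2.3]{fista}. Variance reduction lets us lower $M$ to $L/N$ at the price of logarithmically many passes over the data. Algorithm~\ref{alg:step} does so by approximately minimizing $F+\frac M2\|\cdot-y\|^2$. Every minimization in it is one proximal operation of $h$. The tolerances $\delta,\delta_1,\delta_2$ are set in \eqref{eq:params2}.

\begin{algorithm}[t]
\caption{VR-Step$(y)$ \textit{at node $i$}}
\label{alg:step}
\begin{algorithmic}[1]
\STATE $\theta=\sqrt{M/(2L)}$, \ $\omega=\theta/8$, \ $\pi=\min\{1,1/(\omega N)\}$, \ $\psi=h+\frac M2\|\cdot-y\|^2$
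\STATE $v=\Avg_{\delta_2}\big(\frac mN\sum_{l\in\mathcal D_i}\nabla f^l(0)\big)$, \ $\tilde x=\argmin_{x'}\{\langle v,x'\rangle+\frac L2\|x'\|^2+\psi(x')\}$
\FOR{$\lceil\log_2(LR^2/\delta_1)\rceil$ epochs}
\STATE compute $\sum_{l\in\mathcal D_i}\nabla f^l(\tilde x)$ and set $x=w=\tilde x$
\FOR{$\lceil4/\theta\rceil$ iterations}
\STATE $q=\theta w+\omega\tilde x+(1-\theta-\omega)x$
\STATE put each $l\in\mathcal D_i$ into a fresh batch $\mathcal B_i$ independently with probability $\pi$
\STATE $v_i=\frac mN\big[\sum_{l\in\mathcal D_i}\nabla f^l(\tilde x)+\frac1\pi\sum_{l\in\mathcal B_i}(\nabla f^l(q)-\nabla f^l(\tilde x))\big]$, \ $v=\Avg_{\delta_2}(v_i)$
\STATE $w^+=\argmin_{x'}\{\langle v,x'\rangle+\psi(x')+L\theta\|x'-w\|^2\}$
\STATE $x\leftarrow q+\theta(w^+-w)$, \ $w\leftarrow w^+$
\ENDFOR
\STATE $\tilde x\leftarrow x$
\ENDFOR
\RETURN $\big(\tilde x,\ M(y-\tilde x),\ h(\tilde x)+\Avg_\delta(\frac mN\sum_{l\in\mathcal D_i}f^l(\tilde x))\big)$
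\end{algorithmic}
\end{algorithm}

\subsection{Volumetric Center}
For a polytope $\mathcal P=\{\xi\in\R^D:\langle a_k,\xi\rangle\le b_k\text{ for all }k\}$, the volumetric barrier is defined on the interior by
\[
V_{\mathcal P}(\xi)=\frac12\log\det H(\xi),\qquad H(\xi)=\sum_k\frac{a_ka_k^{\mathsf T}}{(b_k-\langle a_k,\xi\rangle)^2}.
\]
We use the basic guarantee of Vaidya's method.

\begin{lemma}[\cite{vaidya}; see also \cite{anstreicher}]
\label{lemma:vaidya}
There are absolute constants $c_+>c_->0$ and a deterministic procedure with the following properties. It starts from a simplex and its barycenter, and maintains a bounded polytope $\mathcal P$ and an interior point $\xi$. In each iteration it does one of two things.
\begin{enumerate}
\item It deletes one constraint, and $\min V_{\mathcal P}$ decreases by at most $c_-$.
\item It asks for a vector $a\ne0$ and adds a constraint $\langle a,\cdot\rangle\le b$ with $b\ge\langle a,\xi\rangle$. Then $\min V_{\mathcal P}$ increases by at least $c_+$.
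\end{enumerate}
It then updates $\xi$ by $O(1)$ Newton-type steps. Each step computes all the numbers $a_k^{\mathsf T}H(\xi)^{-1}a_k$ and solves a linear system whose matrix is a positive combination of the $a_ka_k^{\mathsf T}$.
\end{lemma}

A bounded polytope has at least $D+1$ constraints, so deletions never outnumber additions. Hence after $t$ additions $\min V_{\mathcal P}$ has grown by at least $c_Vt$, where $c_V=c_+-c_-$. Put $C_0=2(2/c_V)^{3/2}$.

\textbf{Center rule.} Given $J\ge1$, let $\rho=R/(2J)$, $\sigma=\rho\sqrt{c_V/2}$ and $D=2d$. Start the procedure from the enlarged simplex
\begin{equation}
\label{eq:simplex}
\mathcal P_0=\Big\{\xi=(\xi^+,\xi^-)\in\R^{d}\times\R^d:\ \xi\ge0,\ \langle\mathbf 1,\xi\rangle\le R+(D+1)\sigma\Big\}.
\end{equation}
To \emph{cut with} $g\ne0$ means to give it the vector $a=(g,-g)/\|g\|$. Whenever it asks for a vector, let $z'=\xi^+-\xi^-$, and let $z$ be the Euclidean projection of $z'$ onto $\X$.
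\begin{itemize}
\item If $\|z'-z\|>\rho$, the rule cuts with $z'-z$.
\item Otherwise it \emph{proposes} $z$ until a vector $g\ne0$ is \emph{reported} to it, and then cuts with $g$.
\end{itemize}
Once it has made more than $C_0J$ cuts, the rule ignores all reports and proposes $0$.

\textbf{Why enlarge the simplex?} Near its barycenter, a simplex in $\R^D$ has slacks of only about $1/D$ times its size. Making room for slack $\sigma$ around every possible solution therefore needs a simplex just $1+R/((D+1)\sigma)$ times larger than making room around one point. The barrier changes by $D$ times the logarithm of this ratio, which is at most $R/\sigma$. The dimension cancels.

\subsection{Algorithm Design}
Choose a parameter $B\in[1,\min\{N,\kappa\}]$ and a failure probability $\beta\in(0,1)$. Set
\begin{gather}
\label{eq:params}
M=\frac LB,\quad S=\Big\lceil\log_2\frac{2MR^2}{\varepsilon}\Big\rceil,\quad J_s=2^{s/3},\quad K_s=\lceil(C_0+8)J_s\rceil,\quad Q=1+\sum_{s=0}^{S-1}K_s,\\
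\label{eq:params2}
\delta=\frac{MR^2}{100\cdot4^{S}},\qquad\delta_1=\frac{\beta\delta^2}{32MR^2Q},\qquad\delta_2=\frac{\delta_1}{16R}.
\end{gather}
Algorithm~\ref{alg:main} keeps a point $u$ and an estimate $U$ of $F(u)$. It takes a step at a point between $u$ and the proposed center. The result either replaces $u$ or is used to move the center.

\begin{algorithm}[t]
\caption{DVSVRG \textit{at node $i$}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $(u,g,U)=\text{VR-Step}(0)$
\FOR{$s=0,1,\dots,S-1$}
\STATE $\Delta=2^{-s}MR^2$, \ $\alpha=1/(4J_s)$; restart the center rule with $J=J_s$
\FOR{$k=1,\dots,K_s$}
\STATE $y=(1-\alpha)u+\alpha z$, where $z$ is the current proposal
\STATE $(x,g,\varphi)=\text{VR-Step}(y)$
\IF{$\varphi\le U-\alpha\Delta/4$}
\STATE accept: $(u,U)\leftarrow(x,\varphi)$
\ELSE
\STATE reject: if $g\ne0$, report $g$ to the center rule
\ENDIF
\ENDFOR
\ENDFOR
\RETURN $u$
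\end{algorithmic}
\end{algorithm}

\textbf{Algorithm Reformulation.} Let \emph{Inexact Vol-Prox} be the centralized method obtained from Algorithm~\ref{alg:main} by replacing each call of VR-Step with an arbitrary $(M,\delta)$-step. The next theorem, proved in Appendix~\ref{app:transform}, removes both the network and the sampling from the analysis.

\begin{theorem}
\label{thm:transform}
Under Assumptions~\ref{ass:network}--\ref{ass:h}, all nodes of DVSVRG compute the same iterates. With probability at least $1-\beta$, these iterates form a run of Inexact Vol-Prox.
\end{theorem}

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Convergence of Inexact Vol-Prox}

\begin{theorem}
\label{thm:inexact}
Let $F$ be convex, with $\dom F=\dom h\subseteq\X$ and a minimizer $x^*$, and let $\varepsilon\le MR^2$. Inexact Vol-Prox returns an $\varepsilon$-solution after
\[
Q=O\big((MR^2/\varepsilon)^{1/3}\big)
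\]
steps. Outside the steps it performs $O(dMR^2/\varepsilon)$ real arithmetic operations.
\end{theorem}

\textbf{The Sketch of Proof.} While the gap exceeds $\Delta/2$, only $O(J_s)$ steps can be accepted. During the same time, every rejected step separates the proposal from $x^*$ by a margin $R/J_s$. The center rule admits only $O(J_s)$ such cuts, so each inner loop halves the bound on the gap.

\begin{remark}
Take $M=L$ and exact proximal gradient steps. We obtain a deterministic method with error $O(LR^2/T^3)$ after $T$ gradients and $O(dT^3)$ further operations. It queries $f$ only in $\X$. Theorem~\ref{thm:lower}(a) with $N=1$ shows that this rate is optimal up to a constant factor.
\end{remark}

The proof uses the following lemma. All lemmas other than Lemma~\ref{lemma:vaidya} are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}
\label{lemma:cuts}
Run the center rule with parameter $J\ge1$. Suppose there is $x^*\in\X$ such that every reported vector $g$ satisfies
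\begin{equation}
\label{eq:deep}
\langle g,z-x^*\rangle\ge\frac RJ\|g\|,
\end{equation}
where $z$ is the proposal at the time of the report. Then at most $C_0J$ vectors are reported. Whatever is reported, the rule performs $O(dJ^3)$ operations in total.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
At all times $u\in\dom h$ and $|U-F(u)|\le\delta$, and $U$ never increases.

\textbf{Inner loop analysis.} Fix $s$, write $J=J_s$, and suppose that $U-F^*\le\Delta$ when the inner loop starts. We claim that $U-F^*\le\Delta/2$ when it ends. Suppose not. Then $U-F^*>\Delta/2$ throughout the loop. Each acceptance lowers $U$ by at least $\alpha\Delta/4$, so there are fewer than $2/\alpha=8J$ acceptances.

Consider a rejection, and put $x'=(1-\alpha)u+\alpha x^*$. Convexity and the failed test give
\[
F(x')\le(1-\alpha)(U+\delta)+\alpha F^*\le U+\delta-\frac{\alpha\Delta}2,\qquad F(x)\ge U-\frac{\alpha\Delta}4-\delta .
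\]
We have $y-x'=\alpha(z-x^*)$, and $\delta\le2^{-4s/3}MR^2/96=\alpha\Delta/24$. Hence \eqref{eq:step} yields
\[
\alpha\langle g,z-x^*\rangle\ge F(x)-F(x')+\frac{\|g\|^2}{2M}-\delta\ge\frac{\alpha\Delta}8+\frac{\|g\|^2}{2M}.
\]
In particular $g\ne0$, so $g$ is reported. By the inequality of arithmetic and geometric means and $\Delta=MR^2/J^3$,
\[
\langle g,z-x^*\rangle\ge\|g\|\sqrt{\frac{\Delta}{4M\alpha}}=\frac RJ\|g\| .
\]
Lemma~\ref{lemma:cuts} allows at most $C_0J$ rejections. The loop thus has fewer than $(C_0+8)J\le K_s$ iterations, a contradiction.

\textbf{Outer loop analysis.} For the initial step, \eqref{eq:step} with $y=0$ and $x'=x^*$ gives
\[
U-F^*\le\|g\|R-\frac{\|g\|^2}{2M}+2\delta\le\frac{MR^2}2+2\delta\le MR^2 .
\]
By induction, the output satisfies $F(u)-F^*\le2^{-S}MR^2+\delta\le\varepsilon$. Since $2^S\le4MR^2/\varepsilon$, we have $Q=O(\sum_sJ_s)=O((MR^2/\varepsilon)^{1/3})$. The remaining work is $O(d\sum_sJ_s^3)=O(dMR^2/\varepsilon)$.
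\end{proof}

\subsection{Convergence of DVSVRG}
It remains to count the cost of the steps. Define
\[
\Lambda=\log\frac{2\kappa}\beta,\qquad\Lambda'=\log\frac{2mN(\kappa+GR/\varepsilon)}{\beta}.
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:network}--\ref{ass:h} hold, and let $1\le B\le\min\{N,\kappa\}$. With probability at least $1-\beta$, all nodes of DVSVRG output the same $\varepsilon$-solution. Node $i$ makes $O(n_i(\kappa/B)^{1/3}\Lambda)$ queries in expectation. The number of communication rounds is $O(\tau B^{1/6}\kappa^{1/3}\Lambda\Lambda')$.

In particular, for $B=\min\{N,\kappa\}$ the expected total number of queries is
\[
O\big((N+N^{2/3}\kappa^{1/3})\Lambda\big).
\]
\end{theorem}

\begin{proof}
Correctness follows from Theorems~\ref{thm:transform} and~\ref{thm:inexact}, since $MR^2/\varepsilon=\kappa/B\ge1$. There are $Q=O((\kappa/B)^{1/3})$ calls of VR-Step. By \eqref{eq:params2}, $LR^2/\delta_1$ is at most $1/\beta$ times a fixed polynomial in $\kappa$. So each call has $O(\Lambda)$ epochs.

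In one epoch, the expected number of queries at node $i$ is at most $n_i+2\lceil4/\theta\rceil\pi n_i$. This is $O(n_i)$, because
\[
\lceil4/\theta\rceil\,\pi\le\frac{40}{\theta^2N}=\frac{80B}N\le80 .
\]
The initialization and the final function value each take $n_i$ more queries per call.

An epoch calls $\Avg$ $O(\sqrt B)$ times. All query points lie in $\X$, and $1/\pi\le N$. Hence Lemma~\ref{lemma:avg} applies with $A=3mNG$ for gradients and $A=mGR$ for values. Each use takes $O(\tau\Lambda')$ rounds. Multiplying these counts proves the theorem.
\end{proof}

\begin{remark}[Running time]
Let $m=1$, and suppose that a query and a proximal operation each cost $O(d)$, as in the Example. With $B=\min\{N,\kappa\}$, the expected number of arithmetic operations is
\[
O\big(d(N+N^{2/3}\kappa^{1/3})\Lambda+d\kappa/N\big).
\]
The last term is dominated when $\kappa\le N^{5/2}$. Up to the logarithm, the total improves on $d\sqrt{N\kappa}$ for $N\ll\kappa\ll N^3$.
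\end{remark}

\begin{remark}[Sparse solutions]
Table~\ref{table:compare} compares worst cases over the $\ell_1$ ball. On a given instance, Euclidean methods depend on the smaller number $\kappa_2=L\|x^*\|^2/\varepsilon$. If $x^*$ has $k$ non-zero entries and $R=\|x^*\|_1$, then $\kappa\le k\kappa_2$. Our bound is then the better one once $\kappa_2\gg Nk^2$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}
We now allow arbitrary randomized algorithms. They may query any point of $\R^d$ and send messages of any size. No span assumption is made. The hard instances have the form $F=f+\lambda\|\cdot\|_1$, satisfy Assumption~\ref{ass:f}, and have a minimizer in $\X$. Adding the indicator of $\X$ does not affect the proof.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $L,R>0$, $\lambda\ge0$ and $\kappa\ge1/c$. Consider algorithms that return an $\varepsilon$-solution with probability at least $3/4$ on every such instance.
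\begin{enumerate}
\item[(a)] For every $N$ and all sufficiently large $d$, they need at least $c(N+N^{2/3}\kappa^{1/3})$ queries, even if communication is free.
\item[(b)] Fix $m\ge2$ datasets of equal size, an integer $\tau\ge1$ and any finite query budget. There is a network satisfying Assumption~\ref{ass:network} on which, for all sufficiently large $d$, they need at least $c\tau\kappa^{1/3}$ rounds.
\end{enumerate}
\end{theorem}

\subsection{Hard Instances}
Fix an integer $T\ge1$, and let $\gamma=R/(3T^2)$. Choose distinct coordinates $j_1,\dots,j_T\in\{1,\dots,d\}$ uniformly at random. With the convention that $x_{j_0}$ is the constant $3T\gamma$, define the \emph{links}
\[
\phi_k(x)=\big(x_{j_{k-1}}-x_{j_k}-\gamma\big)_+^2,\qquad k=1,\dots,T .
\]
For $I\subseteq[T]=\{1,\dots,T\}$, put
\begin{gather*}
g_I(p)=\max\Big\{\sum_{k\in I}\phi_k(p),\ 8(\|p\|^2-R^2)\Big\},\qquad \hat g_I(x)=\min_p\Big\{g_I(p)+\frac12\|p-x\|^2\Big\},\\
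f_I(x)=\frac L2\big(\hat g_{I\cap\mathrm{odd}}(x)+\hat g_{I\cap\mathrm{even}}(x)\big)-\lambda\langle\mathbf 1,x\rangle .
\end{gather*}
The second term of the maximum hides the links from distant queries. The linear term cancels the regularizer on the non-negative orthant.

\begin{lemma}
\label{lemma:hard}
Let every sample loss be of the form $f_I$, and let each link occur in at least a fraction $\nu$ of the samples. Put $\varpi=144T^5/(d-T)$.
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:f} holds, and $F$ attains its minimum $F^*=0$ in $\X$.
\end{enumerate}
Now condition on $j_1,\dots,j_r$, where $0\le r<T$, and fix $x\in\R^d$ and $I$.
\begin{enumerate}
\item[(ii)] With probability at least $1-\varpi$, $F(x)\ge\nu LR^2/(162T^3)$.
\item[(iii)] With probability at least $1-2\varpi$, $f_I$ and $f_{I\cap[r+1]}$ have the same value and gradient at $x$.
\end{enumerate}
\end{lemma}

\subsection{Number of Stochastic Gradients}
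\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
We use random instances, so we may fix the coins of the algorithm.

\textbf{The case $\kappa<200N$.} Here it suffices to prove an $\Omega(N)$ bound. Let all losses be $\frac L2\|x\|^2$. Add $-\varsigma N(LR+\lambda)x_1$ to one uniformly random loss, where $\varsigma$ is a random sign. The minimizer is $\varsigma R$ times the first unit vector. Any $x$ with $\varsigma x_1\le0$ has error at least $LR^2/2>\varepsilon$. With at most $N/4$ queries, the algorithm misses the special loss with probability at least $3/4$. It therefore fails with probability at least $3/8$.

\textbf{The case $\kappa\ge200N$.} Let $T=\lfloor(\kappa/(200N))^{1/3}\rfloor$. Give link $k$ to sample $l_k$, where $l_1,\dots,l_T$ are independent and uniform. Then $\nu=1/N$, and the bound in Lemma~\ref{lemma:hard}(ii) exceeds $\varepsilon$. Suppose the algorithm makes at most $Q'=NT/8$ queries.

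Run it against an ideal oracle that has a counter $r$, initially $0$. A query to sample $l$ is answered using only its links of index at most $r+1$. Afterwards, if $r<T$ and $l=l_{r+1}$, the counter increases by one. Given $l_1,\dots,l_T$, a transcript that ends with counter $r$ depends only on $j_1,\dots,j_r$. The later coordinates therefore remain uniform. By Lemma~\ref{lemma:hard}(iii), the ideal and true runs coincide except with probability $2Q'\varpi$.

Extend the ideal run, by cycling through the samples, until $r=T$. Let $Z_k$ be the number of queries made while $r=k-1$. When the counter reaches $k-1$, the sample $l_k$ is uniform given the transcript. The answers do not depend on $l_k$ until that sample is queried. Hence $\Pr(Z_k>N/2)\ge1/2$.

The number $Y$ of indices with $Z_k>N/2$ satisfies $Y\le T$ and $\E Y\ge T/2$, so $\Pr(Y\ge T/4)\ge1/3$. On this event $\sum_kZ_k>Q'$, and the algorithm stops with $r<T$. By Lemma~\ref{lemma:hard}(ii), it fails with probability at least $1/3-(2Q'+1)\varpi$. This exceeds $1/4$ for large $d$. Finally, $NT=\Omega(N+N^{2/3}\kappa^{1/3})$.
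\end{proof}

\subsection{Number of Communication Rounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Split the nodes into two groups, each containing at least a third of them. All samples of one group get the odd links, and all samples of the other get the even links. Take $\nu=1/3$ and $T=\lfloor(\kappa/500)^{1/3}\rfloor\ge2$. In rounds $\tau,2\tau,\dots$ use the complete graph with $W^t=\frac1m\mathbf 1\mathbf 1^{\mathsf T}$. In all other rounds there are no edges.

When exactly $r$ complete rounds have taken place, let an ideal oracle answer using only the links of index at most $r+1$. By induction, all knowledge at the start of this period depends only on $j_1,\dots,j_r$. During the period there are two kinds of nodes.
\begin{itemize}
\item A node without link $r+1$ makes queries that depend only on $j_1,\dots,j_r$. Apply Lemma~\ref{lemma:hard}(iii) with $r$.
\item A node with link $r+1$ makes queries that depend only on $j_1,\dots,j_{r+1}$, and it does not have link $r+2$. Apply Lemma~\ref{lemma:hard}(iii) with $r+1$.
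\end{itemize}
So each ideal answer is correct except with probability $2\varpi$. After fewer than $(T-1)\tau$ rounds, the ideal output depends only on $j_1,\dots,j_{T-1}$. By Lemma~\ref{lemma:hard}(ii), its error exceeds $\varepsilon$ except with probability $\varpi$. A union bound over the query budget finishes the proof for large $d$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Smooth convex $\ell_1$-regularized learning takes $N+N^{2/3}\kappa^{1/3}$ stochastic gradients, up to one logarithmic factor, and this can be achieved over time-varying networks. Up to logarithms, DVSVRG is optimal in queries for $B=\min\{N,\kappa\}$ and optimal in rounds for $B=1$. We do not know whether one algorithm can meet both lower bounds at once, or whether the last logarithm in the query bound can be removed. The gain does not extend to trace-norm balls, which include Euclidean balls as a special case. The constants inherited from Vaidya's method are large, and we make no claim about practical speed.

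\appendix

\section{Proof of Theorem~\ref{thm:transform}}
\label{app:transform}
Every iterate is a deterministic function of the outputs of $\Avg$, so the nodes agree. It suffices to show that, given the past, one call of VR-Step fails to be an $(M,\delta)$-step with probability at most $\beta/Q$.

Let $P=f+\psi$, which is $M$-strongly convex. Let $p$ be its minimizer, and write $\Gamma(x)=P(x)-P(p)$. Since $\theta\le1/\sqrt2$, the number $\theta'=1-\theta-\omega$ is positive. The points $\tilde x,x,w,q$ and $p$ all lie in $\dom h$, whose Euclidean diameter is at most $2R$.

\textbf{One iteration.} Let $x^+=\theta w^++\omega\tilde x+\theta'x$ be the new iterate. Write $v=\nabla f(q)+\zeta+e$. Here $\zeta$ is the sampling error, with conditional mean zero, and $e$ is the consensus error, with $\|e\|\le\delta_2$. Put
\[
\mathcal R=f(\tilde x)-f(q)-\langle\nabla f(q),\tilde x-q\rangle .
\]
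For a convex $L$-smooth function, the squared difference of two gradients is at most $2L$ times the corresponding Bregman divergence. Therefore
\begin{equation}
\label{eq:variance}
\E\|\zeta\|^2=\frac{1-\pi}{\pi N^2}\sum_l\|\nabla f^l(q)-\nabla f^l(\tilde x)\|^2\le2L\omega\mathcal R .
\end{equation}
Smoothness, the identity $x^+-q=\theta(w^+-w)$ and Young's inequality give
\[
f(x^+)\le f(q)+\theta\langle v-e,w^+-w\rangle+L\theta^2\|w^+-w\|^2+\frac{\|\zeta\|^2}{2L}.
\]
The function minimized by $w^+$ is $(M+2L\theta)$-strongly convex, so
\[
\langle v,w^+-p\rangle+\psi(w^+)+L\theta\|w^+-w\|^2\le\psi(p)+L\theta\|w-p\|^2-\Big(L\theta+\frac M2\Big)\|w^+-p\|^2 .
\]
Convexity gives $\psi(x^+)\le\theta\psi(w^+)+\omega\psi(\tilde x)+\theta'\psi(x)$. Since $q+\theta(p-w)=\theta p+\omega\tilde x+\theta'x$, it also gives
\[
f(q)+\theta\langle\nabla f(q),p-w\rangle\le\theta f(p)+\omega f(\tilde x)+\theta'f(x)-\omega\mathcal R .
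\]
Combining these four inequalities and using $L\theta^2=M/2$, we get
\begin{align*}
\Gamma(x^+)+(1+\theta)\frac M2\|w^+-p\|^2\le{}&\theta'\Gamma(x)+\omega\Gamma(\tilde x)+\frac M2\|w-p\|^2\\
&+\frac{\|\zeta\|^2}{2L}-\omega\mathcal R+\theta\langle\zeta,p-w\rangle+\theta\langle e,p-w^+\rangle .
\end{align*}
Let $\mathcal L=\Gamma(x)+(1+\theta)\frac M2\|w-p\|^2$. By \eqref{eq:variance} and $\theta'\le1/(1+\theta)$,
\[
\E\mathcal L^+\le\frac{\mathcal L}{1+\theta}+\omega\Gamma(\tilde x)+2\theta R\delta_2 .
\]

\textbf{All epochs.} At the start of an epoch, strong convexity gives $\mathcal L\le3\Gamma(\tilde x)$. Also $(1+\theta)^{\lceil4/\theta\rceil}\ge16$ and $\sum_{k\ge0}(1+\theta)^{-k}\le2/\theta$. So the next snapshot satisfies
\[
\E\Gamma(\tilde x^+)\le\Big(\frac3{16}+\frac14\Big)\Gamma(\tilde x)+4R\delta_2\le\frac12\Gamma(\tilde x)+\frac{\delta_1}4 .
\]
For the first snapshot, compare the objective in line 2 at $\tilde x$ and at $p$. Smoothness and convexity give $\Gamma(\tilde x)\le LR^2/2+2R\delta_2$. Hence the returned point, which we now call $x$, has $\E\Gamma(x)\le\delta_1$.

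\textbf{The step inequality.} By Markov's inequality, $\Gamma(x)\le\delta^2/(32MR^2)$ with probability at least $1-\beta/Q$. On this event $\Gamma(x)\le\delta/2$ and $\|x-p\|\le\delta/(4MR)$. For $x'\in\dom h$ we obtain
\[
P(x')\ge P(p)+\frac M2\|x'-p\|^2\ge P(x)-\frac\delta2+\frac M2\|x'-x\|^2-M\|x'-x\|\,\|x-p\| .
\]
The last product is at most $\delta/2$. Expanding the squares, with $g=M(y-x)$, gives
\[
F(x')\ge F(x)+\langle g,x'-x\rangle-\delta=F(x)+\langle g,x'-y\rangle+\frac{\|g\|^2}M-\delta .
\]
This implies \eqref{eq:step}. Lemma~\ref{lemma:avg} gives $|\varphi-F(x)|\le\delta$. \qed

\section{Proofs of Lemmas}
\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lemma:avg}}
Let $\Pi=\frac1m\mathbf 1\mathbf 1^{\mathsf T}$. Doubly stochastic matrices satisfy $\Phi_2\Phi_1-\Pi=(\Phi_2-\Pi)(\Phi_1-\Pi)$. So every entry of a product of $r\tau$ consecutive matrices is within $2^{-r}$ of $1/m$. After $r\tau$ rounds of gossip, each node is therefore within $2^{-r}A$ of the mean. Take $r=\lceil\log_2(1+A/\delta)\rceil$.

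If $2^{-r'}<1/m$, all entries of a product of $r'\tau$ matrices are positive. Every node then reaches every other along a time-respecting path. So after $r'\tau$ further rounds, all nodes hold the lexicographically largest estimate. \qed

\subsection{Proof of Lemma~\ref{lemma:cuts}}
\textbf{Every cut is deep.} We first check that each cut $g$ satisfies $\langle g,z'-x^*\rangle\ge\rho\|g\|$. For a reported vector, this follows from \eqref{eq:deep}, $R/J=2\rho$ and $\|z'-z\|\le\rho$. For $g=z'-z$, the projection inequality gives $\langle g,z'-x^*\rangle\ge\|g\|^2>\rho\|g\|$.

\textbf{A point with large slacks.} Let $x^*_+$ and $x^*_-$ be the positive and negative parts of $x^*$, and put
\[
\xi^\circ=(x^*_+,x^*_-)+\sigma\mathbf 1 .
\]
Its slack in each of the $D+1$ constraints of \eqref{eq:simplex} is at least $\sigma$. Its slack in a constraint added at the point $\xi$ is at least
\[
\langle a,\xi-\xi^\circ\rangle=\frac{\langle g,z'-x^*\rangle}{\|g\|}\ge\rho .
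\]
Let $\mathcal P$ be the polytope after $t$ cuts $a_1,\dots,a_t$. Then $\xi^\circ$ is an interior point of $\mathcal P$. Deleting constraints only decreases $H$, so with $E=I+\mathbf 1\mathbf 1^{\mathsf T}$,
\[
H(\xi^\circ)\preceq\frac{E}{\sigma^2}+\frac1{\rho^2}\sum_{k=1}^ta_ka_k^{\mathsf T}.
\]
We have $E\succeq I$, $\|a_k\|^2=2$, and $\log\det(I+Z)\le\operatorname{tr}Z$ for $Z\succeq0$. Hence
\begin{equation}
\label{eq:Vupper}
\min V_{\mathcal P}\le V_{\mathcal P}(\xi^\circ)\le\frac12\log\det E-D\log\sigma+\frac{t\sigma^2}{\rho^2}.
\end{equation}

\textbf{The initial barrier.} At a point of $\mathcal P_0$ with slacks $s_0,\dots,s_D$, we have $\det H=(\sum_js_j^2)/\prod_js_j^2$. The slacks have a fixed sum, so this is smallest when all of them equal $\sigma+R/(D+1)$. Thus
\begin{equation}
\label{eq:Vinit}
\min V_{\mathcal P_0}=\frac12\log\det E-D\log\Big(\sigma+\frac R{D+1}\Big).
\end{equation}
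Subtract \eqref{eq:Vinit} from \eqref{eq:Vupper} and apply Lemma~\ref{lemma:vaidya}:
\[
c_Vt\le D\log\Big(1+\frac R{(D+1)\sigma}\Big)+\frac{t\sigma^2}{\rho^2}\le\frac R\sigma+\frac{c_Vt}2 .
\]
So $t\le2R/(c_V\sigma)=C_0J$. The rule never exceeds its limit, and every report produces a cut. This proves the first claim.

\textbf{Arithmetic.} In any run there are $O(J)$ additions and deletions, and hence $O(J)$ Newton-type steps. All but $O(J)$ of the coordinate constraints are present, and there are $O(J)$ other constraints. Each matrix in Lemma~\ref{lemma:vaidya} is therefore an invertible diagonal matrix plus a matrix of rank $O(J)$.

If $J\le D$, the Woodbury identity gives its inverse in the same form in $O(DJ^2)$ operations. All the numbers $a_k^{\mathsf T}H^{-1}a_k$ can then be computed within the same bound. If $J>D$, dense linear algebra costs $O(JD^2)$, which is again $O(DJ^2)$. A projection onto $\X$ takes $O(d)$ operations. The total is $O(dJ^3)$. \qed

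\subsection{Proof of Lemma~\ref{lemma:hard}}
(i) The function $\hat g_I$ is the Moreau envelope of a non-negative convex function. It is therefore non-negative, convex and $1$-smooth. Its gradient at $x$ is $x-p$, where $p$ is the minimizer in its definition. Since $\|x\|_1\ge\langle\mathbf 1,x\rangle$, we have $F\ge0$. Let $x^*$ equal $3T\gamma$ on $j_1,\dots,j_T$ and $0$ elsewhere. Then $\|x^*\|_1=R$ and $g_I(x^*)=0$ for all $I$. Hence $F(x^*)=0$.

For the other two parts, note that a vector of norm at most $2R$ has at most $16R^2/\gamma^2=144T^4$ entries larger than $\gamma/2$ in absolute value. For a fixed such vector, the probability that some unconditioned $j_k$ is one of these entries is at most $\varpi$.

(ii) Suppose $\|x\|>2R$. Every $p$ has $\|p\|\ge3R/2$ or $\|p-x\|\ge R/2$. So $\hat g_I(x)\ge R^2/8$ for all $I$, and $F(x)\ge LR^2/8$.

Now suppose $\|x\|\le2R$. With probability at least $1-\varpi$, $|x_{j_T}|\le\gamma/2$. In that case $\sum_k(x_{j_{k-1}}-x_{j_k}-\gamma)\ge T\gamma$, and the Cauchy--Schwarz inequality gives
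\[
\sum_{k=1}^T\phi_k(x)\ge T\gamma^2=\frac{R^2}{9T^3}.
\]
Put $\phi_I=\sum_{k\in I}\phi_k$. The function $\sqrt{\phi_I}$ is $2$-Lipschitz, so for every $p$,
\[
\phi_I(x)\le\big(\sqrt{\phi_I(p)}+2\|x-p\|\big)^2\le9\Big(\phi_I(p)+\frac12\|x-p\|^2\Big).
\]
Thus $\hat g_I\ge\phi_I/9$, and $F(x)\ge\frac{\nu L}{18}\sum_k\phi_k(x)\ge\nu LR^2/(162T^3)$.

(iii) Fix a parity. Let $I_0$ be the part of $I$ with that parity, and let $I_0'=I_0\cap[r+1]$. Let $r'$ be whichever of $r$ and $r+1$ has that parity. The minimizer $p$ defining $\hat g_{I_0'}(x)$ depends only on $j_1,\dots,j_{r'}$. The links in $I_0\setminus I_0'$ have index at least $r'+2$, so they involve only $j_{r'+1},\dots,j_T$.

If $\|p\|\le2R$, then with probability at least $1-\varpi$ all these entries of $p$ are at most $\gamma/2$ in absolute value. The omitted links then vanish at $p$. If $\|p\|>2R$, then
\[
\sum_k\phi_k(p)\le2R^2+4\|p\|^2\le8(\|p\|^2-R^2).
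\]
In both cases $g_{I_0}(p)=g_{I_0'}(p)$. Since $g_{I_0}\ge g_{I_0'}$ everywhere, $p$ is also the minimizer defining $\hat g_{I_0}(x)$. The two envelopes therefore have the same value and gradient at $x$. A union bound over the two parities completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{svrg} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.
\bibitem{proxsvrg} L.~Xiao and T.~Zhang, ``A proximal stochastic gradient method with progressive variance reduction,'' \emph{SIAM J. Optim.}, vol.~24, no.~4, 2014.
\bibitem{dpsvrg} X.~Li, Y.~Xu, J.~H. Wang, X.~Wang, and J.~C.~S. Lui, ``Decentralized stochastic proximal gradient descent with variance reduction over time-varying networks,'' arXiv:2112.10389, 2021.
\bibitem{catalyst} H.~Lin, J.~Mairal, and Z.~Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Proc. NIPS}, 2015.
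\bibitem{frostig} R.~Frostig, R.~Ge, S.~Kakade, and A.~Sidford, ``Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization,'' in \emph{Proc. ICML}, 2015.
\bibitem{katyusha} Z.~Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018.
\bibitem{ws} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{Proc. NIPS}, 2016.
\bibitem{accgt} H.~Li and Z.~Lin, ``Accelerated gradient tracking over time-varying graphs for decentralized optimization,'' arXiv:2104.02596, 2021.
\bibitem{adom} D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' arXiv:2106.04469, 2021.
\bibitem{adfs} H.~Hendrikx, F.~Bach, and L.~Massouli\'e, ``An optimal algorithm for decentralized finite-sum optimization,'' \emph{SIAM J. Optim.}, vol.~31, no.~4, 2021.
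\bibitem{metelev} D.~Metelev, S.~Chezhegov, A.~Rogozin, A.~Beznosikov, A.~Sholokhov, A.~Gasnikov, and D.~Kovalev, ``Decentralized finite-sum optimization over time-varying networks,'' arXiv:2402.02490, 2024.
\bibitem{guzman} C.~Guzm\'an, ``Open problem: The oracle complexity of smooth convex optimization in nonstandard settings,'' in \emph{Proc. COLT}, 2015.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski, ``On lower complexity bounds for large-scale smooth convex optimization,'' \emph{J. Complexity}, vol.~31, no.~1, 2015.
\bibitem{ouyang} Y.~Ouyang, ``An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball,'' arXiv:2609.10314, 2026.
\bibitem{bullins} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina, ``The first-order oracle complexity of Lipschitz convex optimization in nondual settings,'' arXiv:2609.20687, 2026.
\bibitem{mr} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an, and M.~Molina, ``Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization,'' arXiv:2609.21880, 2026.
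\bibitem{loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh, ``The complexity of convex optimization with mismatched geometry,'' arXiv:2609.32910, 2026.
\bibitem{vaidya} P.~M. Vaidya, ``A new algorithm for minimizing convex functions over convex sets,'' \emph{Math. Program.}, vol.~73, pp. 291--341, 1996.
\bibitem{noot} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, 2009.
\bibitem{fista} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, 2009.
\bibitem{anstreicher} K.~M. Anstreicher, ``On Vaidya's volumetric cutting plane method for convex programming,'' \emph{Math. Oper. Res.}, vol.~22, no.~1, pp. 63--89, 1997.
\end{thebibliography}

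\end{document}
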